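# The Entropy Price of Missing Acknowledgments in $H_\infty$ Control over Multiple Gilbert-Elliott Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal $H_\infty$ controller of Mazumdar, Krishnaswamy and Majhi for a jump linear system over $m$ Gilbert-Elliott channels uses $m$ acknowledgment bits per step. We determine how far this requirement can be reduced. The channels are assumed to have memory bounded away from zero and transition probabilities bounded away from 0 and 1. We consider plants whose data and dissipation certificate under full acknowledgment are bounded by $\kappa$, and in which any $d$ input directions are uniformly independent, with $d$ fixed. Let $H$ be the entropy rate of the losses. For large $m$ and $m^{2d+2}\le\kappa\le2^{cm}$, the best attenuation level with $b\le H$ acknowledgment bits per step is, for the worst such plant,
$$2^{(H-b)/d+\Theta(\sqrt{m\log\kappa})}.$$
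Here controllers may be nonlinear and randomized, and disturbances may use feedback. Full acknowledgment gives a level of at most $\kappa$. An exponential gap, with an unspecified exponent, persists for deterministic disturbance sequences when $b\le H/2$.

## I. Introduction

In a networked control system, commands may be lost on their way to the actuators. Losses that are correlated in time are commonly described by the two-state Markov model of Gilbert and Elliott. The fate of the last packet then helps to predict the fate of the next one.

A TCP-like protocol reports that fate to the controller, and a UDP-like protocol does not. For quadratic costs and Bernoulli losses, the two protocols are compared in [2], [3], and for several channels in [4]. Minimax controllers for both are derived in [5]. Quadratic control with acknowledgments over a Markov channel is treated in [6], [7].

In [1], the state-feedback $H_\infty$ problem is solved for a Markovian jump linear system (MJLS) with one Gilbert-Elliott channel per actuator. The protocol is TCP-like, and the optimal gain depends on the whole previous loss pattern. Since the controller sees the state, one may hope to infer this pattern and dispense with acknowledgments.

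The closest earlier work that we know is [8], where the fate of a single packet is recovered from measurements by constraining the input. Policies that reveal losses in Markov decision processes are studied in [9]. The value of side information about a memoryless scalar actuation gain is computed in [10]. These works do not quantify the attenuation lost when many packet fates must be read from a disturbed state.

In this paper, we show that the state can replace the acknowledgments at a price set by the entropy rate $H$ of the losses. Under the channel assumption (2) below, the results are as follows.

1. If no actuator has a zero input column, then every plant stabilizable with acknowledgments admits a finite level without them (Corollary 3).
2. On the class of $\kappa$-regular plants (Definition 2), the worst-case level with $b\le H$ bits satisfies $b+d\log\gamma=H+\Theta(\sqrt{m\log\kappa})$. This holds for fixed $d$, large $m$ and $m^{2d+2}\le\kappa\le2^{cm}$ (Theorem 8).
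3. For large $m$, some time-invariant plant with $O(\log m)$ states has level $O(\log m)$ with acknowledgments, but at least $2^{cm}$ with $b\le H/2$ bits. This holds even for deterministic disturbance sequences (Theorem 9).

With a single channel, the level certified by a dissipation inequality increases by a factor of at most $\sqrt2$ (Proposition 10).

The upper bound adapts random binning [11], Gallager's fractional moment bound [12] and their sequential form [13]. Signalling through the plant, and making decoding errors decay faster than the state grows, are ideas from [14]. Our decoder must also recover from corruptions that it cannot detect. The lower bound shows that every sufficiently good controller is, implicitly, such a decoder.

Section II formulates the problem, and Section III proves the bounds. Section IV gives an example, and Section V concludes.

***Notation:*** Logarithms have base 2, and $h$ is the binary entropy function. We write $\|x\|_X^2=x^TXx$ and $x_{0:k}=(x_0,\dots,x_k)$. Elements of $\mathcal J=\{0,1\}^m$ are called patterns. Their Hamming distance is $\operatorname{dist}$, and $\operatorname{Vol}(R)$ is the size of a Hamming ball of radius $R$. The positive constants $c$ (small), $K$ (large) and $m_0$ depend only on the parameters $\alpha$ and $d$ below. Without a subscript, $c$ and $K$ may change from line to line.

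## II. Problem Formulation

As in [1], the plant is
$$x_{k+1}=A(r_k)x_k+B(r_k)\xi_ku_k+D_1(r_k)w_k,\qquad z_k=C(r_k)x_k+D(r_k)\xi_ku_k. \tag{1}$$
The mode $r_k$ is a finite Markov chain, $C^TD=0$ and $D^TD>0$. The loss matrix is $\xi_k=\operatorname{diag}(v_k)$ with $v_k\in\mathcal J$.

The coordinates $v^l_k$ are stationary Markov chains, independent of each other and of the mode. Their parameters are $\bar v^l=Pr(v_k^l=1\mid v_{k-1}^l=1)$ and $\bar\mu^l=Pr(v_k^l=1\mid v^l_{k-1}=0)$. For a fixed $\alpha>0$ we assume
$$\alpha\le\bar v^l,\bar\mu^l\le1-\alpha,\qquad|\bar v^l-\bar\mu^l|\ge\alpha. \tag{2}$$
The second condition says that the channels have memory. It is used only for the lower bounds.

**Note 1.** Let $P$ be the transition matrix of $v_k$ and $\pi$ its stationary law. Put $\pi^l=Pr(v_k^l=1)\in[\alpha,1-\alpha]$, $\lambda_l=\bar v^l-\bar\mu^l$ and $\iota(j,j')=-\log P(j,j')$. Then $|\lambda_l|\le1-2\alpha$, and the entropy rate is
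$$H=\mathbb E\,\iota(v_0,v_1)=\sum_{l=1}^m\big[\pi^lh(\bar v^l)+(1-\pi^l)h(\bar\mu^l)\big]\in[h(\alpha)m,\,m].$$

**Definition 1.** A *$b$-bit scheme* consists of an encoder and a controller. They may share random seeds independent of the mode and the channels. After step $k$, the encoder sends $f_k\in\{0,1\}^b$, which may depend on everything that has happened up to $x_{k+1}$. The input $u_k$ is any measurable function of $x_{0:k}$, $r_{0:k}$, $f_{0:k-1}$ and the seeds.

The case $b=0$ is UDP-like. The case $b=m$, $f_k=v_k$ is the protocol of [1]. A scheme *attains the level* $\gamma$ if the following hold.

- **(R.1)** For $x_0=0$, every $N$ and every disturbance policy $w_k=\eta_k(x_{0:k},r_{0:k},v_{0:k-1})$,
$$\sum_{k=0}^N\mathbb E\|z_k\|^2\le\gamma^2\sum_{k=0}^N\mathbb E\|w_k\|^2 .$$
- **(R.2)** If $w\equiv0$, then $\mathbb E\|x_k\|^2\to0$ for all $x_0$ and $r_0$.

These are the disturbance policies of the game solved in [1]. We write $\gamma_b$ for the infimum of the levels attained by $b$-bit schemes.

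Consider gains $\Gamma(i,j)$ and matrices $\Xi(i,j)\ge I$. With $r_k=i$, $v_{k-1}=j$ and $u_k=-\Gamma(i,j)x_k$, the *dissipation inequality at level* $\gamma$ requires that, for all $i,j,x_k,w_k$,
$$\mathbb E\big[\|x_{k+1}\|^2_{\Xi(r_{k+1},v_k)}+\|z_k\|^2\big]+\|x_k\|^2\le\|x_k\|^2_{\Xi(i,j)}+\gamma^2\|w_k\|^2. \tag{3}$$
Summing (3) shows that this law, started with $u_0=0$, attains $\gamma$ under full acknowledgment.

**Definition 2.** Fix an integer $d$ with $1\le d\le m$, and let $\kappa\ge2$. The plant is *$\kappa$-regular* if:

- (a) all matrices in (1) have norm at most $\kappa$;
- (b) $\|B(i)u\|\ge\|u\|/\kappa$ for every $i$ and every $u$ with at most $d$ nonzero entries;
- (c) inequality (3) holds at level $\kappa$ with $\|\Gamma(i,j)\|\le\kappa$ and $I\le\Xi(i,j)\le\kappa I$.

**Note 2.** The saddle point given by the infinite horizon Riccati equations of [1] satisfies (3) without the term $\|x_k\|^2$. If $C^TC>0$, scaling that inequality supplies the term.

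More generally, call the plant *stabilizable with acknowledgments* if some gains $\Gamma(i,j)$ give $\mathbb E\|x_k\|^2\to0$ for $w\equiv0$ and all $x_0,r_0,v_{-1}$. The decay is then geometric [15, Ch. 3]. A large multiple of the quadratic form $\sum_k\mathbb E\|x_k\|^2$ therefore satisfies (3) at some level. If no $B(i)$ has a zero column, such a plant is $\kappa$-regular for $d=1$ and some $\kappa$.

*Problem:* For given channels, determine
$$\gamma^*(\kappa,b)=\sup\{\gamma_b:\text{the plant is }\kappa\text{-regular}\}.$$

We use the Berry-Esseen theorem and the bounded differences inequalities [16]. The latter concern a function $X$ of $m$ independent variables that changes by at most $\epsilon$ when one variable changes. They state that
$$\operatorname{Var}X\le m\epsilon^2/4,\qquad\mathbb E\,e^{s(X-\mathbb EX)}\le e^{s^2m\epsilon^2/8}. \tag{4}$$

## III. Main Results

### A. Upper Bound

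The controller will keep a belief about the last pattern. Given $S\ge1$, a probability vector $q$ on $\mathcal J$ and a set $\mathcal A\subseteq\mathcal J$, define the probability vector $\Phi(q,\mathcal A)$ by
$$\Phi(q,\mathcal A)(j)\ \propto\ \begin{cases}(qP)(j),&j\in\mathcal A,\\(qP)(j)/S,&j\notin\mathcal A.\end{cases}$$
No pattern is ever excluded, which permits recovery from a corrupted observation. The first lemma constructs a measure of how wrong the belief is.

**Lemma 1.** There is a constant $K_0$ with the following property. Let $L\ge1$, $\theta=2^{-L}$, $T=\sqrt{mL}+L$ and $S=2^{H+K_0T}$. Then there is a function $\Psi(q,j)\ge0$, defined for positive probability vectors $q$, such that:

- (a) For fixed $j$, $\Psi(q,j)$ is a nonincreasing function of $q(j)$ alone. It is at least 1 if $q(j)\le1/2$.
- (b) $\Psi(\Phi(q,\mathcal A),j)\le2^{KT}$ for all $q,\mathcal A,j$.
- (c) Let $v\sim P(j,\cdot)$. Let $\mathcal A$ be a random set containing $v$, with $Pr(j'\in\mathcal A\mid v)\le1/S$ for all $j'\ne v$. Then
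$$\mathbb E\,\Psi(\Phi(q,\mathcal A),v)\le\theta\,(\Psi(q,j)+1).$$

*Proof:* Put $s=\min\{1,\sqrt{L/m}\}$, so that $s^2m\le L$, $sm\le T$ and $sT\ge L$. With $\rho=1-\alpha$, define
$$g_t(j)=\sum_l\frac{h(\bar v^l)-h(\bar\mu^l)}{1-\lambda_l}\,\lambda_l^t\,(j^l-\pi^l),\qquad G(j)=\sum_{t\ge0}\rho^{-t}|g_t(j)|.$$
Since $|\lambda_l|\le1-2\alpha<\rho$, we have $|g_0|\le G\le Km$. Changing one coordinate of $j$ changes $G$ by at most $K$.

For $v\sim P(j,\cdot)$, the coordinates of $v$ are independent and $\mathbb Ev^l-\pi^l=\lambda_l(j^l-\pi^l)$. Hence
$$\mathbb Eg_t(v)=g_{t+1}(j),\qquad\mathbb E\,\iota(j,v)=H+g_0(j)-g_1(j). \tag{5}$$
Let $O=1/q(j)-1$ be the odds against $j$, and set
$$Z_1=O^s\,2^{sg_0(j)},\qquad Z_2=2^{sG(j)}.$$
A superscript $+$ denotes the same quantities at $(\Phi(q,\mathcal A),v)$.

We first bound $Z_2^+$. The standard deviation of $g_t(v)$ is at most $K(1-2\alpha)^t\sqrt m$. So (5) gives $\mathbb EG(v)\le\rho G(j)+K\sqrt m$, and (4) gives $\mathbb EZ_2^+\le2^{KL}Z_2^\rho$. Distinguishing whether or not $Z_2^{1-\rho}\ge2^{KL+1}/\theta$, we obtain
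$$\mathbb EZ_2^+\le\tfrac\theta2Z_2+\theta N_0,\qquad N_0=2^{K_1L}, \tag{6}$$
for a constant $K_1$ that does not depend on $K_0$.

Next we bound $Z_1^+$. Given $v$, the update multiplies the weight of each $j'\ne v$ by a factor of mean at most $2/S$. Also $(qP)(v)\ge q(j)P(j,v)$. Therefore
$$\mathbb E[O^+\mid v]\le(2/S)(1+O)\,2^{\iota(j,v)}.$$
Apply Jensen's inequality to the power $s$. Then apply (4) to $\iota(j,v)+g_0(v)$, whose mean is $H+g_0(j)$ by (5). This yields
$$\mathbb EZ_1^+\le(2/S)^s(1+O^s)\,2^{sH+sg_0(j)+KL}\le2^{1+KL-K_0L}(Z_1+Z_2). \tag{7}$$

Choose $K_0$ so that the last coefficient is at most $\theta/(2N_0^2)$, and define
$$\Psi=N_0Z_1+Z_2/N_0 .$$
Now (c) follows from (6) and (7). The monotonicity in (a) is clear. If $q(j)\le1/2$, then $Z_1Z_2\ge1$ and so $\Psi\ge2$. Finally, every entry of $\Phi(q,\mathcal A)$ is at least $\alpha^m/S$. Together with $sm\le T$, this gives (b). $\square$

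**Lemma 2.** For every $\kappa$-regular plant and every integer $0\le b\le H$,
$$\log\gamma_b\le\frac{H-b}d+K\big(\sqrt{m\log\kappa}+\log\kappa\big).$$

*Proof:* Put $\kappa_1=5\kappa^5$ and apply Lemma 1 with $\theta=1/(8\kappa_1^2)$, so that $L\le K\log\kappa$. Set
$$Q=(S/2^b)^{1/d}\ge1,\qquad\varepsilon=\frac1{30\sqrt m\,\kappa^4},\qquad\sigma=\frac\varepsilon{4\kappa Q}.$$

*The scheme.* Start from $q_{-1}=\pi$. At step $k$, draw a uniform $U_k\in[1,2]^m$ and an independent uniform binary $b\times m$ matrix $M_k$. Let $\hat\jmath$ maximize $q_{k-1}$ and put $\bar u=-\Gamma(r_k,\hat\jmath)x_k$. With $\operatorname{sgn}0=1$, use
$$u_k^l=\bar u^l+\operatorname{sgn}(\bar u^l)\,\varepsilon\|x_k\|U_k^l,\qquad f_k=M_kv_k\bmod2.$$
After the step, let $\mathcal A_k$ consist of the patterns $j$ with
$$M_kj\equiv f_k\pmod 2,\qquad\|x_{k+1}-A(r_k)x_k-B(r_k)\operatorname{diag}(j)u_k\|\le\sigma\|x_k\|.$$
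Set $q_k=\Phi(q_{k-1},\mathcal A_k)$. Note that $\|u_k\|\le2\kappa\|x_k\|$, and hence $\|z_k\|\le3\kappa^2\|x_k\|$.

Below we condition on the history before $U_k$, $M_k$ and $v_k$ are drawn.

*Collisions.* Let $\mathcal A^\circ$ consist of the patterns $j$ with
$$M_k(j-v_k)\equiv0\pmod2,\qquad\|B(r_k)\operatorname{diag}(j-v_k)u_k\|\le2\sigma\|x_k\|. \tag{8}$$
This set contains $v_k$ and does not involve $w_k$. Suppose that $x_k\neq0$, and fix $v_k$ and $j\ne v_k$. The first condition in (8) has probability $2^{-b}$, independently of the second.

If $\operatorname{dist}(j,v_k)\le d$, the second condition fails, by Definition 2(b) and $|u_k^l|\ge\varepsilon\|x_k\|$. Otherwise, select $d$ coordinates where $j$ and $v_k$ differ, and fix the other entries of $U_k$. By Definition 2(b), the values of the selected entries that satisfy the second condition form a set of diameter at most $4\kappa\sigma/\varepsilon=1/Q$. In both cases,
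$$Pr(j\in\mathcal A^\circ\mid v_k)\le2^{-b}Q^{-d}=1/S.$$
Write $\Psi_k=\Psi(q_{k-1},v_{k-1})$ and $\Psi^\circ=\Psi(\Phi(q_{k-1},\mathcal A^\circ),v_k)$. Lemma 1(c) gives
$$\mathbb E\Psi^\circ\le\theta(\Psi_k+1)\qquad\text{if }x_k\ne0. \tag{9}$$

*The storage function.* Define
$$V_k=\|x_k\|^2_{\Xi(r_k,v_{k-1})},\qquad\mathcal V_k=V_k+2\kappa_1\Psi_k\|x_k\|^2.$$
Let $\bar x=A(r_k)x_k+B(r_k)\xi_k\bar u$ and $\bar V=\|\bar x\|^2_{\Xi(r_{k+1},v_k)}+\frac12\|x_k\|^2$. Then $\|\bar x\|\le2\kappa^2\|x_k\|$ and $\bar V\le\kappa_1\|x_k\|^2$.

If $\hat\jmath=v_{k-1}$, inequality (3) with zero disturbance gives $\mathbb E\bar V\le V_k-\frac12\|x_k\|^2$. If not, then $q_{k-1}(v_{k-1})\le1/2$, so $\Psi_k\ge1$. In either case,
$$\mathbb E\bar V\le V_k-\tfrac12\|x_k\|^2+\kappa_1\Psi_k\|x_k\|^2. \tag{10}$$

Suppose first that $\|D_1(r_k)w_k\|<\sigma\|x_k\|$. Then $\|x_{k+1}-\bar x\|\le\|x_k\|/(10\kappa^3)$, which implies $\|x_{k+1}\|^2\le V_{k+1}\le\bar V$. Moreover $v_k\in\mathcal A_k\subseteq\mathcal A^\circ$, so $\Psi_{k+1}\le\Psi^\circ$ by Lemma 1(a).

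In the opposite case, $\|x_k\|\le\kappa\|w_k\|/\sigma$ and $\|x_{k+1}\|\le4\kappa^3\|w_k\|/\sigma$. Lemma 1(b) then gives $\mathcal V_{k+1}\le2^{KT}Q^2\|w_k\|^2$.

Thus, on every sample path,
$$\mathcal V_{k+1}\le\bar V+2\kappa_1^2\Psi^\circ\|x_k\|^2+2^{KT}Q^2\|w_k\|^2.$$
Using (9), (10) and $2\kappa_1^2\theta=1/4$, we find
$$\mathbb E\mathcal V_{k+1}\le\mathcal V_k-\tfrac14\|x_k\|^2+2^{KT}Q^2\|w_k\|^2.$$
Take full expectations and sum over $k$. For $x_0=0$ this proves (R.1) with $\gamma\le2^{KT}Q$. For $w\equiv0$ it gives $\sum_k\mathbb E\|x_k\|^2<\infty$, which proves (R.2). Finally, $\log Q=(H-b+K_0T)/d$. $\square$

Note 2 and Lemma 2 have the following consequence.

**Corollary 3.** Suppose the plant is stabilizable with acknowledgments and no $B(i)$ has a zero column. Then a randomized controller attains a finite level without acknowledgments. $\square$

### B. Lower Bound

Let $m\ge\max\{2,d\}$. Put $p_l(j)=Pr(v_k^l=1\mid v_{k-1}=j)$, and define
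$$\tau(j)=\Big(1+\sum_l\frac{p_l(j)}{1-p_l(j)}\Big)^{-1},\qquad F_l(j)=\frac{\tau(j)}{1-p_l(j)}.$$
For $0<\delta\le1/2$, define $a>0$ by $a^2\,\mathbb E\tau(v_0)=1-\delta$. By (2),
$$\frac\alpha m\le\tau\le\frac1{\alpha m},\qquad\frac{\alpha m}2\le a^2\le\frac m\alpha,\qquad\|aF(j)\|\le K. \tag{11}$$

For one channel, the ratio of a $t$-step transition probability to the stationary probability is within $|\lambda_l|^t/\alpha$ of 1. Hence there is an integer $\nu$ with $3\le\nu\le K\log(m/\delta)$ such that
$$|P^t(j,j')/\pi(j')-1|\le\delta/2\qquad\text{for all }j,j'\text{ and }t\ge\nu-2. \tag{12}$$

Let $B_0$ be the $d\times m$ matrix whose first row consists of ones and whose $(t+1,l)$ entry is $m^{-1}(l/m)^t$ for $1\le t<d$. The plant $\mathcal P_\delta$ has state $x_k=(y_k,\dots,y_{k+1-\nu},\tilde y_k)\in\mathbb R^\nu\times\mathbb R^{d-1}$. With $Y_k=y_{k+1-\nu}$, its equations are
$$\begin{bmatrix}y_{k+1}\\ \tilde y_{k+1}\end{bmatrix}=\begin{bmatrix}aY_k\\ \tilde y_k/2\end{bmatrix}+B_0\xi_ku_k+w_k,\qquad z_k=\begin{bmatrix}x_k\\ \xi_ku_k\end{bmatrix}. \tag{13}$$
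For $d=1$, this is simply
$$y_{k+1}=a\,y_{k+1-\nu}+\sum_lv_k^lu_k^l+w_k.$$
The plant has one mode and an invertible $A$. It also has $C^TC=I$, $D^TD=I$ and $C^TD=0$. It therefore meets the structural assumptions of [1].

The next lemma shows that the best input identifies the previous pattern.

**Lemma 4.** For $v\sim P(j,\cdot)$, $Y\in\mathbb R$ and $u\in\mathbb R^m$,
$$\mathbb E(aY+v^Tu)^2\ge a^2\tau(j)Y^2+\tfrac\alpha2\|u+aYF(j)\|^2. \tag{14}$$
For $u=-aYF(j)$, equality holds and $\mathbb E(aY+v^Tu)=a\tau(j)Y$. Moreover, for all $j,j'$,
$$a^2\|F(j)-F(j')\|^2\ge c\operatorname{dist}(j,j')/m. \tag{15}$$

*Proof:* The left side of (14) equals $(aY+p^Tu)^2+\sum_lp_l(1-p_l)(u^l)^2$. Its quadratic part in $u$ is at least $\frac\alpha2\|u\|^2$. At $u=-aYF$ we have $aY+p^Tu=a\tau Y$. The gradient vanishes there, and the value is $a^2\tau Y^2$. This proves the first two claims.

For (15), let primes refer to $j'$. The definitions give $\sum_lF_l=1+(m-1)\tau$. Therefore $|\tau-\tau'|\le\sqrt m\,\|F-F'\|/(m-1)$. Since $(1-p_l)F_l=\tau$,
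$$(p_l'-p_l)F_l=\tau-\tau'-(1-p_l')(F_l-F_l').$$
As a vector indexed by $l$, the right side has norm at most $3\|F-F'\|$. By (2) and (11), the left side has norm at least $\alpha^2\sqrt{\operatorname{dist}(j,j')}/m$. Now use $a^2\ge\alpha m/2$. $\square$

**Lemma 5.** The plant $\mathcal P_\delta$ satisfies (3) at level $K\nu/\delta$. It is $\kappa$-regular for every $\kappa\ge K(\nu/\delta+m^d)$.

*Proof:* Use $u_k=-aY_kF(v_{k-1})$. Let $x^1,\dots,x^\nu$ be the first $\nu$ state coordinates, so that $x^\nu=Y$. Put $V(x,j)=\sum_{t=1}^\nu\varphi_t(j)(x^t)^2$, where
$$\varphi_1=2\nu/\delta,\qquad\varphi_t=\nu+1-t+\varphi_1a^2P^{\nu-t}\tau\quad(2\le t\le\nu).$$
These weights lie in $[1,K\nu/\delta]$. They satisfy $\varphi_1a^2\tau=\varphi_\nu-1$ and $P\varphi_{t+1}=\varphi_t-1$ for $2\le t<\nu$. By (12),
$$P\varphi_2\le\nu-1+\varphi_1(1-\delta)(1+\delta/2)\le\varphi_1-1.$$
By Lemma 4, when $w_k=0$ the function $V$ therefore decreases in expectation by at least $\sum_{t\le\nu}(x^t)^2$. A disturbance with first coordinate $w^1$ adds
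$$\varphi_1\big(2a\tau Yw^1+(w^1)^2\big)\le Y^2/2+K\varphi_1^2\|w_k\|^2.$$
Also, by (11),
$$\|\tilde y_{k+1}\|^2\le\tfrac12\|\tilde y_k\|^2+KY^2+K\|w_k\|^2,\qquad\|z_k\|^2\le\|x_k\|^2+KY^2.$$
Hence the quadratic form $K_2V+4\|\tilde y\|^2$ satisfies (3) at level $K\varphi_1$, for a sufficiently large constant $K_2$.

The plant matrices have norm at most $K\sqrt m$. Any $d$ columns of $B_0$ form a Vandermonde matrix with some rows divided by $m$. The entries of the inverse Vandermonde matrix are coefficients of Lagrange polynomials whose nodes lie in $[0,1]$ and are at least $1/m$ apart. They are at most $(2m)^{d-1}$ in absolute value. So Definition 2(b) holds with $Km^d$. $\square$

Now run an arbitrary $b$-bit scheme on $\mathcal P_\delta$ from $x_0=0$. Then $Y_k=0$ for $k<\nu$. Our disturbances are built from vectors $\omega_k$ that are uniform on $[-1,1]^d$ and independent of each other, of the channels and of the seeds. Each fixed sequence $\omega$ defines an admissible disturbance, so (R.1) remains true after averaging over $\omega$.

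For $k\ge1$, let $j_k^*$ be the first pattern minimizing $\|u_k+aY_kF(j)\|$. This is the guess of $v_{k-1}$ that is implicit in the input. Put
$$e_k=u_k+aY_kF(v_{k-1}),\qquad\Delta_k=\operatorname{dist}(j_k^*,v_{k-1}),\qquad\iota_k=\iota(v_{k-2},v_{k-1}).$$
The triangle inequality gives $a|Y_k|\,\|F(j_k^*)-F(v_{k-1})\|\le2\|e_k\|$. By (15),
$$\|e_k\|^2\ge c\,Y_k^2\Delta_k/m. \tag{16}$$
For $k\ge\nu$, the variable $Y_k$ is determined by $v_{0:k-\nu}$, $\omega$ and the seeds. Thus (12) implies, for every set $\mathcal B\subseteq\mathcal J^2$,
$$\big|Pr\big((v_{k-2},v_{k-1})\in\mathcal B\mid Y_k\big)-Pr\big((v_0,v_1)\in\mathcal B\big)\big|\le\tfrac\delta2Pr\big((v_0,v_1)\in\mathcal B\big). \tag{17}$$

**Lemma 6.** Let $k\ge\nu$, and let $\mathcal G$ be generated by $v_{0:k-2}$, $\omega_{0:k-2}$ and all the seeds. Suppose $w_{k-1}=\varrho\,\omega_{k-1}$ with $\varrho$ determined by $\mathcal G$. Then, on $\{\varrho\ne0\}$, for all $R\ge0$ and $t$,
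$$Pr(\Delta_k\le R,\ \iota_k\ge t\mid\mathcal G)\le\big(2^{b-t}\operatorname{Vol}(R)\big)^{1/d}\Big(1+\frac{\sqrt m\,\|u_{k-1}\|}{|\varrho|}\Big).$$

*Proof:* Given $\mathcal G$, both $u_{k-1}$ and $Y_k$ are fixed. The guess $j_k^*$ is then a function of $o=(y_k,\tilde y_k)\in\mathbb R^d$ and $f_{k-1}$. For each $o$, at most $2^b\operatorname{Vol}(R)$ patterns are within distance $R$ of a possible guess. Call this set $\mathcal L(o)$.

Given also $v_{k-1}=j$, the vector $o$ has density at most $(2|\varrho|)^{-d}$. The entries of $B_0$ lie in $[0,1]$, so all these densities are supported in one cube of side $2|\varrho|+\sqrt m\,\|u_{k-1}\|$. Each pattern with $\iota_k\ge t$ has conditional probability at most $2^{-t}$. The probability in question is therefore at most
$$2^{-t}(2|\varrho|)^{-d}\int_{\text{cube}}|\mathcal L(o)|\,do\le2^{b-t}\operatorname{Vol}(R)\Big(1+\frac{\sqrt m\,\|u_{k-1}\|}{2|\varrho|}\Big)^d.$$
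A probability is at most its own $d$th root, and the claim follows. $\square$

**Lemma 7.** For every integer $1\le J\le cm$,
$$Pr\big(\iota(v_0,v_1)\ge H+c\sqrt{mJ}\big)\ge4^{-J}.$$

*Proof:* The variable $\iota(v_0,v_1)$ is a sum of $m$ independent terms in $[0,\log(1/\alpha)]$. The $l$th term takes each of the values $-\log\bar v^l$ and $-\log\bar\mu^l$ with probability at least $\alpha^2$. These values differ by at least $\alpha$, so its variance is at least $\alpha^6$.

Split the terms into $J$ groups of size at least $m/(2J)$. If $m/J$ exceeds a constant, the Berry-Esseen theorem shows that each group exceeds its mean by half a standard deviation with probability at least $1/4$. These $J$ events are independent. On their intersection, the total excess is at least $\frac12J\alpha^3\sqrt{m/(2J)}$. $\square$

We can now prove the main result.

**Theorem 8.** Fix $\alpha$ and $d$, and assume (2). For $m\ge m_0$, $m^{2d+2}\le\kappa\le2^{cm}$ and every integer $0\le b\le H$,
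$$\frac{H-b}d+c\sqrt{m\log\kappa}\ \le\ \log\gamma^*(\kappa,b)\ \le\ \frac{H-b}d+K\sqrt{m\log\kappa}.$$
The lower bound holds for a time-invariant plant with $O(\log\kappa)$ states, and it uses only (R.1).

*Proof:* The upper bound is Lemma 2, since $\log\kappa\le m$.

For the lower bound, suppose that a $b$-bit scheme satisfies (R.1) on $\mathcal P_\delta$ at level $\gamma>0$. The value of $\delta$ is chosen below. Apply the disturbance
$$w_0=(1,0,\dots,0)^T,\qquad w_k=\frac{Y_{k+1}}{\gamma\sqrt d}\,\omega_k\quad(k\ge1).$$
It is admissible because $Y_{k+1}=y_{k+2-\nu}$ is a coordinate of $x_k$.

Let $\mathcal E_N=\sum_{k\le N}\mathbb Ey_k^2$. Since $\nu\ge3$ and $\mathbb E\|\omega_k\|^2=d/3$, (R.1) gives $\mathcal E_N\le\gamma^2+\mathcal E_{N-1}/3$. Hence $\mathcal E=\sum_k\mathbb Ey_k^2=\sum_k\mathbb EY_k^2$ is finite. It is positive, because $y_1=1$ when $v_0=0$.

For $k\ge1$, the disturbance $w_k$ has zero mean given the past and $v_k$. By (14) and (17),
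$$\mathbb Ey_{k+1}^2\ge(1-2\delta)\,\mathbb EY_k^2+\tfrac\alpha2\,\mathbb E\|e_k\|^2.$$
Summing gives $\sum_{k\ge1}\mathbb E\|e_k\|^2\le4\delta\mathcal E/\alpha$. With (11) and (16), it follows that
$$\sum_{k\ge1}\mathbb E\|u_k\|^2\le K\mathcal E,\qquad\sum_{k\ge\nu}\mathbb E[Y_k^2\Delta_k]\le K_3m\delta\,\mathcal E, \tag{18}$$
where $K_3\ge1$ does not depend on $\delta$.

Take $J=\lfloor\frac16\log\kappa\rfloor$ and $\delta=4^{-J}/(4K_3m)$. Let $t=H+c\sqrt{mJ}$ be the threshold of Lemma 7. By that lemma and (17),
$$\sum_{k\ge\nu}\mathbb E\big[Y_k^2\mathbf 1\{\iota_k\ge t\}\big]\ge\tfrac34\,4^{-J}\mathcal E.$$
By (18), the events $\{\Delta_k\ge1\}$ contribute at most $\frac14\,4^{-J}\mathcal E$ to this sum.

For the events $\{\Delta_k=0\}$, use Lemma 6 with $R=0$ and $\varrho=Y_k/(\gamma\sqrt d)$. Their contribution is at most
$$2^{(b-t)/d}\sum_{k\ge\nu}\mathbb E\big[Y_k^2+\gamma\sqrt{md}\,|Y_k|\,\|u_{k-1}\|\big]\le2^{(b-t)/d}(1+K\sqrt m\,\gamma)\,\mathcal E,$$
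by the Cauchy-Schwarz inequality and (18). Dividing by $\mathcal E$, we obtain
$$\log(1+K\sqrt m\,\gamma)\ge\frac{H-b+c\sqrt{mJ}}d-2J-1.$$
If $J/m$ is below a small constant and $m\ge m_0$, the term $\sqrt{mJ}$ dominates both $J$ and $\log m$. This gives the stated lower bound on $\log\gamma$.

It remains to check that the plant is $\kappa$-regular. We have $\nu\le K(J+\log m)\le K\log\kappa$. For $m\ge m_0$,
$$K(\nu/\delta+m^d)\le m^{d+1}8^J\le\kappa,$$
so Lemma 5 applies. $\square$

This proof uses a small margin $\delta$ and a disturbance that follows the state. Neither is needed for an exponential gap.

**Theorem 9.** Assume (2). There is a constant $\delta>0$, depending only on $\alpha$ and $d$, such that the following hold for $m\ge m_0$.

- (a) The plant $\mathcal P_\delta$ has at most $K\log m$ states and attains the level $K\log m$ under full acknowledgment.
- (b) If a scheme with $b\le H/2$ satisfies the inequality in (R.1) for all deterministic disturbance sequences, then $\gamma\ge2^{cm}$.

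*Proof:* Claim (a) follows from Lemma 5 once $\delta$ is fixed.

For (b), put $N=1+m\nu$. Take $w_k=\omega_k$ for $k\le N$ and $w_k=0$ afterwards. Averaging (R.1) over these deterministic sequences gives
$$\mathbb Ey_k^2+\alpha\,\mathbb E\|u_k\|^2\le\gamma^2d(N+1)\qquad(k\le N). \tag{19}$$

Choose $c_0\in(0,1/2)$ with $h(c_0)\le h(\alpha)/8$, and put $R=\lfloor c_0m\rfloor$. Then $\operatorname{Vol}(R)\le2^{mh(c_0)}\le2^{H/8}$.

Let $\mathbb E_k$ denote expectation given $v_{0:k-1}$, $\omega_{0:k-1}$ and the seeds. By (14) and (16), there is $c_1\in(0,1/4]$, independent of $\delta$, such that
$$\mathbb E_ky_{k+1}^2\ge\big(a^2\tau(v_{k-1})+4c_1\big)Y_k^2\qquad\text{if }\Delta_k>R.$$
Set $\delta=c_1$. For $\nu\le k<N$, consider the events
$$\mathcal B_k=\{a^2\tau(v_{k-1})<1-2c_1\}\cup\{\iota_k<3H/4\},\qquad\mathcal C_k=\{\Delta_k\le R,\ \iota_k\ge3H/4\}.$$
Outside $\mathcal B_k\cup\mathcal C_k$ we have $\mathbb E_ky_{k+1}^2\ge(1+2c_1)Y_k^2$.

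The variable $a^2\tau(v_0)$ has mean $1-c_1$, and changing one coordinate changes it by at most $K/m$. Also $\operatorname{Var}\iota(v_0,v_1)\le Km$. So (4), Chebyshev's inequality and (17) give $Pr(\mathcal B_k\mid Y_k)\le K/m$.

We now pass to a moment slightly below 2. Under $\mathbb E_k$, the variable $y_{k+1}$ is a constant plus independent centered terms. The fourth moment of each term is at most $K$ times its squared variance. Hence $\mathbb E_ky_{k+1}^4\le K_4(\mathbb E_ky_{k+1}^2)^2$. For $1<\beta<2$, Hölder's inequality gives
$$\mathbb E_k|y_{k+1}|^\beta\ge K_4^{-(2-\beta)/2}\,(\mathbb E_ky_{k+1}^2)^{\beta/2}.$$
Fix $\beta$ so close to 2 that $K_4^{-(2-\beta)/2}(1+2c_1)^{\beta/2}\ge1+c_1$. Then
$$\mathbb E|y_{k+1}|^\beta\ge(1+c_1)\Big((1-K/m)\,\mathbb E|Y_k|^\beta-\mathbb E\big[|Y_k|^\beta\mathbf 1_{\mathcal C_k}\big]\Big). \tag{20}$$

Lemma 6 with $\varrho=1$ gives $Pr(\mathcal C_k\mid\mathcal G)\le2^{-H/(8d)}X$, where $X=1+\sqrt m\,\|u_{k-1}\|$. A probability is at most its own $(2-\beta)$th power, and $|Y_k|^\beta X^{2-\beta}\le Y_k^2+X^2$. By (19), there is therefore a constant $c_2$ such that
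$$\mathbb E\big[|Y_k|^\beta\mathbf 1_{\mathcal C_k}\big]\le KmN(1+\gamma^2)\,2^{-c_2m}.$$

If $\gamma\ge2^{c_2m/4}$, we are done. Otherwise this bound tends to zero as $m\to\infty$. The uniform term in $y_1$ ensures $\mathbb E|y_1|^\beta\ge1/3$. Applying (20) successively at $k=\nu,2\nu,\dots,m\nu$ gives, for $m\ge m_0$,
$$\mathbb E|y_N|^\beta\ge(1+c_1/2)^m/3.$$
Since $\mathbb Ey_N^2\ge(\mathbb E|y_N|^\beta)^{2/\beta}$, inequality (19) yields $\gamma\ge2^{cm}$. $\square$

**Remark 1.** Channel memory is essential. If $\bar v^l=\bar\mu^l$ for all $l$, the Riccati recursion and the gains of [1] do not depend on the previous pattern. That controller then needs no acknowledgments.

Having several channels is essential too. The last result uses the same completion of squares as the quadratic problem in [6].

**Proposition 10.** Suppose one Gilbert-Elliott channel carries all inputs, so that $\xi_k\in\{0,I\}$. If (3) holds at level $\gamma$, then it holds at level $\sqrt2\gamma$ with gains that depend only on the mode.

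*Proof:* Fix the mode $i$ and let $p$ be the current arrival probability. Put
$$X=\mathbb E[\Xi(r_{k+1},1)\mid r_k=i],\qquad\Lambda=D^TD+B^TXB,\qquad\Gamma_0=\Lambda^{-1}B^TX.$$
The left side of (3) equals $p\|u+\Gamma_0(Ax+D_1w)\|_\Lambda^2$ plus terms that do not depend on $u$. Replacing the given input by $u=-\Gamma_0Ax$ therefore increases it by at most
$$p\|\Gamma_0D_1w\|^2_\Lambda\le p\|D_1w\|_X^2\le\gamma^2\|w\|^2.$$
The last inequality follows from (3) at $x=0$. The gain $\Gamma_0A$ depends only on $i$. $\square$

## IV. Numerical Example

Take $\bar v^l=3/4$ and $\bar\mu^l=1/4$ for every channel. Then $\pi^l=1/2$ and $H=h(1/4)\,m\approx0.811m$. For $m=2$, the quantities of Lemma 4 are as follows.

| Previous pattern $j$ | $\tau(j)$ | $F(j)$ |
|---|---|---|
| $(1,1)$ | $1/7$ | $(4/7,\,4/7)$ |
| $(1,0)$ | $3/13$ | $(12/13,\,4/13)$ |
| $(0,1)$ | $3/13$ | $(4/13,\,12/13)$ |
| $(0,0)$ | $3/5$ | $(4/5,\,4/5)$ |

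For every $m$, a channel that has just delivered receives three times the command of one that has just failed. A controller that nearly reproduces this input must nearly know the pattern.

For $\kappa=m^6$, Theorem 8 gives the following limits of $\gamma^*(\kappa,b)^{1/m}$ as $m\to\infty$. They are evaluations of the theorem, not simulations.

| Acknowledgment bits | $d=1$ | $d=2$ |
|---|---|---|
| $b=0$ | $1.755$ | $1.325$ |
| $b=\lfloor m/2\rfloor$ | $1.241$ | $1.114$ |

With full acknowledgment, every plant in these classes attains the level $m^6$.

## V. Conclusions

Under (2) and with nonzero input columns, the acknowledgments assumed in [1] are not needed for stability or for a finite attenuation level. They are needed to keep the level moderate. For fixed $d$ and $\kappa$ in the stated range, the worst-case exponent on $\kappa$-regular plants is $(H-b)/d$, with a correction of exact order $\sqrt{m\log\kappa}$.

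The bounds are asymptotic in $m$, and the controller that attains the exponent is randomized. We have not determined whether a deterministic controller attains it, or what the exact exponent is for deterministic disturbance sequences.

## References

[1] A. Mazumdar, S. Krishnaswamy, and S. Majhi, "$H_\infty$ optimal control of jump systems over multiple lossy communication channels," arXiv:1911.00668, 2019.

[2] L. Schenato, B. Sinopoli, M. Franceschetti, K. Poolla, and S. S. Sastry, "Foundations of control and estimation over lossy networks," *Proc. IEEE*, vol. 95, no. 1, pp. 163–187, 2007.

[3] O. C. Imer, S. Yüksel, and T. Başar, "Optimal control of LTI systems over unreliable communication links," *Automatica*, vol. 42, no. 9, 2006.

[4] W. Casbolt *et al.*, "Optimal control over multiple input lossy channels," arXiv:1911.07548, 2019.

[5] J. Moon and T. Başar, "Minimax control over unreliable communication channels," *Automatica*, vol. 59, pp. 182–193, 2015.

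[6] Y. Mo, E. Garone, and B. Sinopoli, "LQG control with Markovian packet loss," in *Proc. Euro. Contr. Conf.*, 2013, pp. 2380–2385.

[7] Y. Zacchia Lun, F. Smarra, and A. D'Innocenzo, "Optimal control over Markovian wireless communication channels under generalized packet dropout compensation," *Automatica*, vol. 176, 112240, 2025.

[8] M. Epstein, L. Shi, and R. M. Murray, "An estimation algorithm for a class of networked control systems using UDP-like communication schemes," in *Proc. IEEE CDC*, 2006.

[9] R. Planchon, F. Chiariotti, F. Mason, A. Zanella, and D. Gündüz, "On the optimality of implicit feedback in Markov decision processes over imperfect links," arXiv:2611.06365, 2026.

[10] G. Ranade and A. Sahai, "Control capacity," arXiv:1701.04187, 2017.

[11] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, no. 4, 1973.

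[12] R. G. Gallager, "Source coding with side information and universal coding," MIT, Tech. Rep. LIDS-P-937, 1976.

[13] S. C. Draper, C. Chang, and A. Sahai, "Lossless coding for distributed streaming sources," *IEEE Trans. Inf. Theory*, vol. 60, no. 3, 2014.

[14] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems," *IEEE Trans. Inf. Theory*, vol. 52, no. 8, 2006.

[15] O. L. V. Costa, M. D. Fragoso, and R. P. Marques, *Discrete-Time Markov Jump Linear Systems*. Springer, 2005.

[16] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
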